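# A Growth Dichotomy for the Depth of Lie Algebra Convolutional Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lie algebra convolutional network (L-conv) assembles group convolutions from infinitesimal generators, but its approximation theorem does not say how many layers are needed. We study the depth that continuous-space L-conv needs in order to approximate all kernels of radius $r$ on a connected non-compact Lie group. The inputs are smooth stationary Gaussian fields with decaying correlations. If the group has polynomial volume growth, polynomial depth suffices after an arbitrarily slight smoothing of the input. On all other groups, including the Lorentz, affine and scale-translation groups, the depth is at least exponential in $r$ for *every* such field, at any width and with any smooth nonlinearities. On symmetric spaces of non-compact type we find the sharp worst-case depth $\Lambda\sinh r$ for large bandwidth $\Lambda$. The equal-step construction of L-conv diverges on every such field on hyperbolic space once the rapidity of a boost exceeds a sharp threshold of about $3.90$. For linear networks, the exponential bound extends to any fixed number of learned generators that close under commutators, whereas finite differences achieve depth $O(r)$.

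## 1 Introduction

Equivariant networks are usually built from group convolutions, or G-conv (Kondor & Trivedi, 2018). On a continuous group, the convolution integral has to be sampled or expanded in irreducible representations. Dehmamy et al. (2021), extending Rao & Ruderman (1999), avoid both with L-conv, a layer that only differentiates along the Lie algebra. Their Theorem 1 states that stacks of these layers approximate G-conv, and their supplement includes non-compact groups. That case matters for scale symmetry in vision and for Lorentz symmetry in physics (Bogatskiy et al., 2020).

However, the theorem gives no bound on depth. Its proof carries a kernel across the group in small steps, one per layer, which suggests that depth is proportional to distance. We show that this is wrong by an exponential factor on many groups, and we identify these groups.

Throughout, groups are connected and non-compact, and space is continuous. A *data field* is a smooth stationary Gaussian field whose correlations tend to zero. Our contributions are:

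- **A dichotomy.** Under exponential volume growth, every data field needs depth $e^{\Omega(r)}$ for kernels of radius $r$, whatever the width and the smooth nonlinearities. After a slight smoothing, depth $e^{O(r)}$ suffices, and under polynomial growth $O(r^s)$ suffices for an integer $s$ (Theorem 1).
- **Sharp rates.** Every integer exponent $s\ge1$ is the exact rate for smoothed data on some homogeneous space (Proposition 1). On symmetric spaces of non-compact type, the worst-case depth at large bandwidth $\Lambda$ and small fixed error is $\Lambda\sinh r$ to leading order, uniformly in $r\geq 1$ (Theorem 2).
- **A critical rapidity.** On hyperbolic space, the equal-step network converges for bandlimited data fields below rapidity $3.90\ldots$, and diverges for all data fields above it (Corollary 1).
- **An obstruction to symmetry discovery.** Under exponential growth, linear networks of polynomial depth cannot fit all kernels with a bounded number of generators that span a Lie algebra. With finite differences as generators they can (Theorem 3).

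Networks built from differential operators are studied by Yarotsky (2022) and Jenner & Weiler (2022), and approximation rates for other equivariant models by Siegel et al. (2026). Van der Klis et al. (2026) find an exponential cost for certain Lorentz layers, measured in gradient updates.

The closest results come from representation theory and physics. Following Goodman (1969, 1971), Penney (1974) showed that a unitary representation of a solvable group has dense entire vectors exactly when the group is of type R modulo the kernel. This is the qualitative ancestor of our dichotomy. It concerns convergence of Taylor series and does not bound the degree of other approximations. In the theory of Krylov complexity (Parker et al., 2019), Caputa et al. (2022) compute exponential growth of that degree for one generator acting on a lowest-weight vector of $SL_2(\mathbb R)$. Our lower bound allows all generators, all data fields and all groups of exponential growth.

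## 2 Background

We fix the network model and the data model.

**Notations.** $G$ is a connected non-compact Lie group with identity $I$ and Lie algebra $\mathfrak g$, which has basis $L_1,\dots,L_n$. We write $|g|$ for the distance from $I$ to $g$ in a left-invariant Riemannian metric, and $B_r=\{g:|g|\le r\}$. Always $0<\epsilon<1$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the group, the field and $\epsilon$, but not on $r$ or the depth.

**Volume growth.** $G$ is of *type R* if all eigenvalues of all $\mathrm{ad}_X$, $X\in\mathfrak g$, are purely imaginary. The Haar measure of $B_r$ grows polynomially if $G$ is of type R, and exponentially otherwise (Guivarc'h, 1973; Jenkins, 1973).

**G-conv and L-conv.** With $\hat Xf(g)=\frac{d}{dt}f(g\exp tX)|_{t=0}$, the two layers are
$$[\kappa\star f](g)=\int_G\kappa(u)f(gu)\,du,\qquad Q[f]=W^0f+\sum_iW^i\hat L_if .$$
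A *kernel of radius $r$* is a smooth real $\kappa$ supported in $B_r$ with $\int|\kappa|\le1$. A *network of depth $p$* has $p$ L-conv layers of any finite widths, with arbitrary smooth pointwise maps before, between and after them. It is *linear* if it has no such maps. Its *error* is the root mean square difference between its output at $I$ and $[\kappa\star f](I)$.

We let $D_\epsilon(r)$ be the least $p\geq 1$ such that every kernel of radius $r$ has a network of depth $p$ with error at most $\epsilon$. The network may depend on the kernel and on the law of the data.

**Data fields.** A data field is a centered real Gaussian field on $G$ with
$$\mathbb E f(h)f(g)=\Gamma(h^{-1}g),\qquad \Gamma\text{ smooth},\quad\Gamma(I)=1,\quad\Gamma(g)\to0\text{ as }g\to\infty .$$
No rate of decay is assumed. We use the version with smooth sample paths. The field *lives on* $G/K$, for a compact subgroup $K$, if $f(gk)=f(g)$ for $k\in K$. Examples are smoothed white noise and the heat kernel processes of Azangulov et al. (2023). The zero network has error at most $1$, so every $\epsilon<1$ is a meaningful target.

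A *smoothing* of $f$ is a data field $f'=\varphi\star f$, where $\varphi$ is a finite real measure. A property holds *after a slight smoothing* if it holds for smoothings with $\mathbb E|f'(I)-f(I)|^2$ arbitrarily small. Upper bounds need some such step: if $\Gamma$ has compact support, distant values of $f$ are independent of all its derivatives at $I$.

**The representation of a field.** The rule $\pi(h)f(g)=f(hg)$ defines a unitary representation on the closed complex span of the random variables $f(g)$. The unit vector $v=f(I)$ is smooth, and $f(g)=\pi(g)v$. For $X\in\mathfrak g$, let $\nu_X$ be the spectral measure of $v$ under $\pi(\exp tX)$:
$$\Gamma(\exp tX)=\int e^{it\xi}\,d\nu_X(\xi).$$
A measure whose Fourier transform tends to zero has no atoms. Thus $\nu_X$ has no atoms if $\exp tX\to\infty$.

## 3 Depth of Lie Algebra Convolutional Networks

We first remove width and nonlinearity from the problem. Define
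$$J_p=\operatorname{span}\{(\hat L_{i_1}\cdots\hat L_{i_k}f)(I):0\le k\le p\},\qquad e_p(g)=\operatorname{dist}(f(g),J_p).$$
The commutation relations let us sort every word, up to shorter words. Hence $\dim J_p\le(p+1)^n$.

**Lemma 1** (Reduction to derivatives). *$D_\epsilon(r)$ is the least $p\ge1$ such that $e_p\le\epsilon$ on $B_r$. Linear networks attain this depth.*

*Proof:* By the chain rule, the output at $I$ is a function of the variables that span $J_p$. These are jointly Gaussian with the target. So the best function of them is the orthogonal projection of the target onto $J_p$. A linear network computes this projection by keeping each derivative in its own channel. The target $\int\kappa(u)f(u)\,du$ has distance at most $\max_{B_r}e_p$ from $J_p$. Kernels that concentrate at interior points of $B_r$ approach this bound. $\square$

The same argument shows that our lower bounds survive if the $\hat L_i$ are replaced by arbitrary smooth vector fields. The error of a linear network depends only on $\Gamma$, so Gaussianity is needed only to handle nonlinearities.

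All upper bounds on $e_p$ use one observation. Let $P$ be the orthogonal projection onto $J_p^\perp$, and let $\gamma$ be a smooth curve with $\gamma(0)=I$. Then
$$F(t)=P\pi(\gamma(t))v\quad\text{satisfies}\quad F(t)=O(t^{p+1})\text{ at }0,\qquad\|F(t)\|=e_p(\gamma(t)).\tag{1}$$

### 3.1 The growth dichotomy

**Theorem 1** (Depth and volume growth).

*(a) If $G$ has exponential growth, there is $\beta>0$, depending only on $G$ and its metric, with the following property. For every data field and every $\epsilon<1$, $D_\epsilon(r)\ge e^{\beta r}$ for all sufficiently large $r$.*

*(b) For any $G$ and any data field, after a slight smoothing, $D_\epsilon(r)\le e^{Cr}$ for $r\ge1$.*

*(c) If $G$ has polynomial growth, there is an integer $s\geq1$, depending only on $\mathfrak g$, with the following property. For any data field, after a slight smoothing, $D_\epsilon(r)\le Cr^s+\log_2(1/\epsilon)$ for $r\ge1$, with $C$ independent of $\epsilon$. For nilpotent $G$, $s$ can be taken to be the nilpotency class.*

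*Proof:* For (a), we compare the polynomial growth of $J_p$ with the growth of the group, as one does with Gelfand–Kirillov dimension. Lemma 2 below, applied to $V=J_p$, gives $(p+1)^n\ge ce^{\beta_0r}$. So $\beta=\beta_0/2n$ works. Part (b) is Lemma 3. For (c), Lemma 4, equation (1) and the Schwarz lemma give $e_p\le2^{-p}e^{Cr^s}$ on $B_r$. $\square$

Since $\Gamma$ may decay arbitrarily slowly, counting well-separated points of $B_r$ does not give a useful dimension bound. We use the structure of the group instead. The spectral step is a standard dilation argument, familiar from the $ax+b$ group.

**Lemma 2** (Exponentially many directions). *If $G$ has exponential growth, there is $\beta_0>0$ such that the following holds for every data field, every $\epsilon<1$ and all large $r$. If a space $V$ of square-integrable random variables has $\operatorname{dist}(f(g),V)\le\epsilon$ for all $g\in B_r$, then $\dim V\ge ce^{\beta_0r}$.*

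*Proof:* *Step 1: a long segment inside $B_r$.* Choose a unit vector $X$ such that $\mathrm{ad}_X$ has an eigenvalue of positive real part. Let $W\in\mathfrak g_{\mathbb C}$ be an eigenvector whose eigenvalue has the largest real part $\alpha>0$. Take $W$ real if that eigenvalue is real. Since $2\alpha$ is not an eigenvalue, $[W,\overline W]=0$. Hence $\mathfrak v=\operatorname{span}(\operatorname{Re}W,\operatorname{Im}W)$ is abelian.

Put $Y=\operatorname{Re}W$ and $Y_t=e^{t\,\mathrm{ad}_X}Y$. The $Y_t$ span $\mathfrak v$, and $|Y_t|\le Ce^{\alpha t}$ for all real $t$. We have
$$\exp(yY)=\exp(tX)\exp(yY_{-t})\exp(-tX).$$
Taking $t=r/3$ shows that $\exp(yY)\in B_r$ for $0\le y\le T:=e^{\alpha r/3}$, once $r$ is large.

*Step 2: $\nu_Y$ has a density.* For $Z\in\mathfrak v$ we have $\mathrm{Ad}(\exp Z)X=X-[X,Z]$, and $\mathrm{ad}_X$ is invertible on $\mathfrak v$. So $\exp Z\to\infty$ as $Z\to\infty$. The probability measure $\mu$ on $\mathfrak v^*$ with Fourier transform $\Gamma(\exp Z)$ therefore has no atom at $0$.

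Let $E$ be the spectral resolution of $y\mapsto\pi(\exp yY)$, and let $S\subset\mathbb R$ be a Borel set of Lebesgue measure zero. Then
$$\|E(S)\pi(\exp(-tX))v\|^2=\nu_{Y_t}(S)=\mu\{\xi:\xi(Y_t)\in S\}.$$
For $\xi\ne0$, the function $t\mapsto\xi(Y_t)$ is analytic, is not identically zero, and tends to $0$ as $t\to-\infty$. It is thus nonconstant, and it lies in $S$ only for a null set of $t$. By Fubini's theorem, the right side vanishes for almost every $t$. The left side is continuous in $t$, so $\nu_Y(S)=0$.

*Step 3: counting dimensions.* Let $q$ be the density of $\nu_Y$, and set $2\eta=\sqrt{1-\epsilon^2}$. Choose $M$ so that $u=E(\{q\le M\})v$ satisfies $\|v-u\|\le\eta$. Write $u_y=\pi(\exp yY)u$. By Plancherel's theorem, for $a\in L^2[0,T]$,
$$\Big\|\int_0^Ta(y)u_y\,dy\Big\|^2\le2\pi M\|a\|_2^2 .$$
By duality, $\int_0^T|\langle u_y,w\rangle|^2dy\le2\pi M$ for each unit vector $w$.

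Let $P_V$ be the projection onto $V$, which we may assume finite-dimensional. The hypothesis gives $\|P_Vf(\exp yY)\|\ge2\eta$, and hence $\|P_Vu_y\|\ge\eta$, for $0\le y\le T$. Summing over an orthonormal basis of $V$ gives $T\eta^2\le2\pi M\dim V$. Take $\beta_0=\alpha/3$. $\square$

**Lemma 3** (Exponential depth suffices). *After a slight smoothing, $e_p\le C\exp(-c\,p\,e^{-Cr})$ on $B_r$.*

*Proof:* Smoothing with the heat kernel for a short time makes $v$ an analytic vector (Nelson, 1959). The new covariance tends to zero by dominated convergence, and we rescale to unit variance. There are then $\delta,M>0$ such that $t\mapsto\pi(\exp tX)v$ extends holomorphically to $|t|<\delta$ with norm at most $M$, for all unit $X$.

Let $m(r)=\max_{B_r}e_p/M$. Choose $0<\eta\le\delta/2$ so that every element of $B_{2\eta}$ has the form $\exp(t_0X)$ with $|X|=1$ and $0\le t_0\le\delta/2$. By (1) and the Schwarz lemma, $m(\eta)\le2^{-p}$.

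For $r\ge\eta$, each $g\in B_{r+\eta}$ is $h\exp(t_0X)$ with $h\in B_{r-\eta}$ and $t_0,X$ as above. The function $P\pi(h\exp tX)v/M$ is bounded by $1$ on $|t|<\delta$, and by $m(r)$ on $[-\eta,\eta]$. The two-constants theorem gives $m(r+\eta)\le m(r)^\vartheta$, where $\vartheta\in(0,1)$ depends only on $\delta$ and $\eta$. Iterating proves the claim. $\square$

**Lemma 4** (A filter for polynomial growth). *If $G$ has polynomial growth, there is $s$ as in Theorem 1(c) such that the following holds after a slight smoothing. For $r\geq1$ and $g\in B_r$, there is a smooth curve with $\gamma(0)=I$ and $\gamma(1)=g$ such that $\pi(\gamma(t))v$ extends to an entire function of norm at most $e^{Cr^s}$ on $|t|\le2$.*

The proof is in SI A.1. It reduces to a nilpotent group and builds a filter whose decay in each coordinate matches the position of that coordinate in the lower central series.

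**Examples.** Part (c) holds with $s=1$ for translations, for $SO(2)\times\mathbb R^+$ and for the Euclidean groups $SE(d)$. It holds with $s=2$ for the Heisenberg group. Part (a) applies whenever $\mathfrak g$ contains $X$ and $Y\ne0$ with $[X,Y]=Y$. This covers scalings combined with translations, the affine group $GL_d^+\ltimes\mathbb R^d$, and the Lorentz and Poincaré groups.

## 4 Base spaces with a stabilizer: sharp rates

L-conv is usually applied to signals on a base space $G/K$ that have been lifted to $G$. The stabilizer $K$, with Lie algebra $\mathfrak k$, gives a sharper obstruction. A derivative of order $p$ has angular frequency at most $p$ about the origin, while distant values of the field oscillate much faster under rotation.

**Lemma 5** (Angular frequency). *Let $f$ live on $G/K$. Let $Z\in\mathfrak k$ be such that the eigenvalues of $\mathrm{ad}_Z$ have modulus at most $1$. Then*
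$$e_p(g)^2\ge\nu_{\mathrm{Ad}(g^{-1})Z}\{|\xi|>p\}.\tag{2}$$
*Suppose also that $\exp tY\to\infty$. Then there is $c>0$ such that $e_p(g)>\epsilon$ whenever $p\le ca$ and $|a^{-1}\mathrm{Ad}(g^{-1})Z-Y|\le c$ for some $a>0$.*

*Proof:* As $K$ is compact, $\mathfrak g_{\mathbb C}$ has a basis of eigenvectors of $\mathrm{ad}_Z$. The vector $v$ is fixed by $K$. A word of length at most $p$ in this basis, applied to $v$, is therefore zero or an eigenvector of $\pi(\exp tZ)$ with frequency in $[-p,p]$. These vectors span $J_p$. The spectral measure of $\pi(g)v$ under $\pi(\exp tZ)$ is $\nu_{\mathrm{Ad}(g^{-1})Z}$, which proves (2).

Since $\nu_Y$ has no atom, $\nu_Y\{|\xi|>c\}>\epsilon^2$ for small $c$. By Lévy's continuity theorem, the same holds for $\nu_X$ with $X$ near $Y$. Apply this to $X=a^{-1}\mathrm{Ad}(g^{-1})Z$. $\square$

**Proposition 1** (Every exponent occurs). *Let $N$ be the free nilpotent Lie group of class $s\ge1$ on two generators $X_1,X_2$. Let $G=N\rtimes SO(2)$, where $SO(2)$ rotates the generators. Every data field on $G/SO(2)$ has $D_\epsilon(r)\ge cr^s$ for large $r$. After a slight smoothing that still lives on $G/SO(2)$, it has $D_\epsilon(r)=\Theta(r^s)$.*

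*Proof:* Let $Z$ be a small multiple of the rotation generator. Then $\mathrm{Ad}(\exp(-rX_1))Z$ is a polynomial in $r$ of degree $s$. Its leading coefficient $Y$ is a nonzero multiple of $\mathrm{ad}_{X_1}^{s-1}X_2$. Lemma 5 with $a=r^s$ gives the lower bound. The upper bound is proved at the end of SI A.1. $\square$

**Symmetric spaces.** For the rest of this section, $G$ is semisimple with finite center and $K$ is a maximal compact subgroup. We use the standard notation of Helgason (1984): $\theta$ is the Cartan involution, $\mathfrak g=\mathfrak k+\mathfrak p$, $\mathfrak a\subset\mathfrak p$ is maximal abelian, and $\rho$ is half the sum of the positive restricted roots, counted with multiplicity.

Scale the Killing form so that the longest root has length $1$. Here we measure $|g|$, and define $B_r$, by the distance from $K$ to $gK$ in $G/K$. For $g\in K\exp(H)K$ with $H\in\mathfrak a$, we have
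$$|g|=|H|,\qquad \ell(g):=\max_\alpha\alpha(H)=\log\|\mathrm{Ad}\,g\|\le|g|,$$
with equality along a longest root. For the Lorentz group, $G/K$ is hyperbolic space and both quantities are the rapidity. Since $K$ fixes $v$ and preserves $J_p$, we have $e_p(g)=e_p(\exp H)$.

By the Bochner–Godement theorem, the covariance of a field on $G/K$ is an average of positive definite spherical functions $\phi_\lambda$. The field has *bandwidth* $\Lambda$ if only those with Laplace eigenvalue at most $\Lambda^2$ occur.

**Theorem 2** (Sharp depth on $G/K$). *The following hold for data fields on $G/K$.*

*(a) For every field and every $\epsilon<1$, $e_p(g)>\epsilon$ whenever $1\le p\le c\,\|\mathrm{Ad}\,g\|$. If the field has finite bandwidth, then $e_p(g)\le\epsilon$ whenever $p\ge C\|\mathrm{Ad}\,g\|$, and so $D_\epsilon(r)=\Theta(e^r)$.*

*(b) There is $C_G$, depending only on $G$, such that every field of bandwidth $\Lambda$ satisfies, for $r>0$ and $0<\delta\le1/4$,*
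$$D_\epsilon(r)\le(1+2\delta)\,\Lambda\sinh r+\frac{C_G}{\delta}\log\Big(\frac1{\delta\epsilon}\Big)\cosh r .$$

*(c) For each $0<\delta<1$ there is $\epsilon>0$ such that, for all large $\Lambda$, some field of bandwidth $\Lambda$ has $D_\epsilon(r)\ge(1-\delta)\Lambda\sinh r$ for all $r\ge1$.*

*Proof:* *Lower bound in (a).* For each root $\alpha$, fix a small nonzero root vector $E_\alpha$ and put $Z_\alpha=E_\alpha+\theta E_\alpha\in\mathfrak k$. If $\alpha(H)=\ell=\ell(g)$, then
$$e^{-\ell}\,\mathrm{Ad}(\exp(-H))Z_\alpha=\theta E_\alpha+e^{-2\ell}E_\alpha .$$
The map $\mathrm{Ad}(\exp t\,\theta E_\alpha)$ is a nonconstant polynomial in $t$, so $\exp t\,\theta E_\alpha\to\infty$. There are finitely many roots, so Lemma 5 with $a=e^\ell$ gives the claim for large $\ell$. Decreasing $c$ makes the claim empty for all other $\ell$.

*Part (c).* Take a root $\alpha$ of length $1$, and let $H\in\mathfrak a$ be its dual unit vector. Scale a root vector $E$ so that $Y=\theta E-E\in\mathfrak p$ has length $1$, and put $Z=E+\theta E$. Then
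$$[Z,H]=Y,\qquad[Z,Y]=-H,\qquad[Y,H]=Z .$$
So $Y$ is conjugate to $H$ under $K$. Also $e^{(i\pi/2)\mathrm{ad}_Y}H=iZ$, so the eigenvalues of $\mathrm{ad}_Z$ have modulus at most $1$. Finally,
$$\mathrm{Ad}(\exp(-rH))Z=(\sinh r)X_r,\qquad X_r=Y+(\coth r)Z,$$
and $X_r$ is bounded for $r\ge1$.

Let $\mathsf a(g)\in\mathfrak a$ be the logarithm of the middle factor in the Iwasawa decomposition $G=NAK$. Take
$$\Gamma(g)=\phi_\lambda(g)=\int_Ke^{(i\lambda+\rho)(\mathsf a(kg))}dk,\qquad\lambda=\sqrt{\Lambda^2-|\rho|^2}\;\alpha .$$
This function is positive definite, tends to zero, and has eigenvalue $\Lambda^2$. It is real because $-\lambda$ is a Weyl conjugate of $\lambda$. It therefore defines a data field of bandwidth $\Lambda$.

The differential of $\mathsf a$ at $I$ kills $\mathfrak k$ and projects $\mathfrak p$ orthogonally onto $\mathfrak a$. Hence, for each $t$ and uniformly in $r\geq1$,
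$$\Gamma(\exp(tX_r/\Lambda))\to\int_Ke^{it\langle H,\mathrm{Ad}(k)Y\rangle}dk\qquad(\Lambda\to\infty).$$
The continuous function $\langle H,\mathrm{Ad}(k)Y\rangle$ attains the value $1$. So it exceeds $1-\delta$ on a set of positive Haar measure, which we call $2\epsilon^2$. By Lévy's theorem, $\nu_{X_r/\Lambda}\{|\xi|>1-\delta\}>\epsilon^2$ for all large $\Lambda$ and all $r\geq1$. Now (2) gives $e_p(\exp rH)>\epsilon$ for $p\le(1-\delta)\Lambda\sinh r$.

*Upper bounds.* Let $g=\exp(\ell H)$, where $\ell>0$ and $\max_\alpha\alpha(H)=1$. Then $|H|=|g|/\ell$ is bounded in terms of $G$. Apply Lemmas 6 and 7 below to (1), with $\gamma(t)=\exp tH$ and $\Omega=\Lambda|H|$. They give $e_p(g)\le\epsilon$ as soon as
$$p\ge(1+2\delta)\Lambda|g|\frac{\sinh\ell}{\ell}+\frac{2\cosh\ell}{\delta}\log\frac{C}{\delta^M\epsilon},$$
with $C,M$ depending only on $G$. For fixed $\Lambda,\delta,\epsilon$ the right side is $O(e^\ell)$, which completes (a). Since $\ell\le|g|$ and $(\sinh\ell)/\ell$ is increasing, (b) follows too. $\square$

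**Lemma 6** (Extension to a strip). *Let the field have bandwidth $\Lambda$, and let $H\in\mathfrak a$ satisfy $\max_\alpha\alpha(H)=1$. Then $t\mapsto\pi(\exp tH)v$ extends holomorphically to $|\operatorname{Im}t|<\pi/2$. Its norm at $x+iy$ is*
$$\Big(\int e^{-2y\xi}d\nu_H(\xi)\Big)^{1/2}\le C(\cos y)^{-M}e^{\Lambda|H||y|},$$
*where $C,M\geq 1$ depend only on $G$.*

**Lemma 7** (A Schwarz lemma for the strip). *Let $M,\Omega\geq0$. Let $F$ be holomorphic on $|\operatorname{Im}t|<\pi/2$ with values in a Hilbert space. Suppose that $F(t)=O(t^p)$ at $0$ and $\|F(x+iy)\|\le(\cos y)^{-M}e^{\Omega|y|}$. If $\ell>0$, $0<\delta\le1/4$ and $p\ge p_0:=(1+2\delta)\Omega\sinh\ell$, then*
$$\|F(\ell)\|\le\delta^{-M}\exp\Big(-\frac{\delta\,(p-p_0)}{2\cosh\ell}\Big).$$

The proofs are in SI A.2 and SI A.3.

## 5 Relation to other architectures

**Recursive L-conv.** To reproduce the shift by $\exp H$, Rao & Ruderman (1999) and Dehmamy et al. (2021) repeat a single layer, forming $Q_p=(I+\hat H/p)^p$. In a finite-dimensional representation this always converges to the shift. On the symmetric spaces of Section 4, convergence stops at
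$$\ell_*=\frac\pi m=3.90\ldots,\qquad m=\max_{x>0}\frac{\log(1+x^2)}x=0.8047\ldots$$

**Corollary 1** (Critical rapidity). *Let $f$ be a data field on a symmetric space $G/K$ as in Section 4. Let $H\in\mathfrak a$ be nonzero, and put $\ell=\ell(\exp H)$. If $\ell<\ell_*$ and $f$ has finite bandwidth, then $Q_pf(I)\to f(\exp H)$ in mean square. If $\ell>\ell_*$, then $\sup_p\mathbb E|Q_pf(I)|^2=\infty$, whatever the field.*

*Proof:* Put $H_0=H/\ell$ and $\nu=\nu_{H_0}$. The spectral theorem identifies the output with $(1+i\ell\xi/p)^p$ and the target with $e^{i\ell\xi}$, both in $L^2(\nu)$. We have $(1+\ell^2\xi^2/p^2)^p\le e^{m\ell|\xi|}$. By Lemma 6 this bound is integrable when $m\ell<\pi$, so dominated convergence gives the first claim.

Now let $m\ell>\pi$ and suppose the outputs are bounded in $L^2(\nu)$. Let $x_*$ attain the maximum $m$. Markov's inequality gives
$$\nu\{|\xi|\ge x_*p/\ell\}\le Ce^{-mx_*p}\qquad\text{for all }p.$$
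Hence $\int e^{2b|\xi|}d\nu<\infty$ for some $b>\pi/2$. So $\pi(\exp tH_0)v$ has a bounded holomorphic extension to $|\operatorname{Im}t|<b$. The function $\tanh(\pi t/4b)$ maps this strip conformally onto the unit disc. By (1) and the Schwarz lemma, for $t>0$,
$$e_p(\exp tH_0)\le C\tanh^p(\pi t/4b)\le C\exp(-pe^{-\pi t/2b}).$$
With $p=\lfloor ce^t\rfloor$, the right side tends to zero as $t\to\infty$. This contradicts Theorem 2(a). $\square$

Small steps alone therefore do not justify the composition in Lemma 2 of Dehmamy et al. (2021). By Theorem 1(b), their approximation claim does hold for smoothed data fields, with other weights.

**Learned generators and finite differences.** In symmetry discovery the generators are trained, and they need not be vector fields or even local. Return to a general $G$. Let $T_1,\dots,T_k$ be continuous linear operators on $C^\infty(G)$, used in place of the $\hat L_i$. We say that they *fit radius $r$ at depth $p$* if every kernel of radius $r$ has a linear network of depth $p$ in these generators with error at most $\epsilon$.

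**Theorem 3** (The cost of closing under commutators). *Fix a data field and $\epsilon<1$.*

*(a) Let $G$ have exponential growth, and let $r$ be large. If $T_1,\dots,T_k$ fit radius $r$ at depth $p$ and their span is closed under commutators, then $k\log(p+1)\ge\beta_0r-C$. The constants do not depend on $k$ or on the $T_j$.*

*(b) On any $G$, for all sufficiently small $h>0$, the $2n$ equivariant operators*
$$\nabla_i^\pm f(g)=\frac{f(g\exp(\pm hL_i))-f(g)}{\pm h}$$
*fit every radius $r\ge1$ at depth at most $Cr/h$.*

*Proof:* (a) Sorting words shows that all outputs at $I$ lie in the span $V$ of the Gaussian variables $(T_1^{a_1}\cdots T_k^{a_k}f)(I)$ with $\sum_ja_j\le p$. So $\dim V\le(p+1)^k$. Concentrating kernels show that $\operatorname{dist}(f(g),V)\le\epsilon$ on $B_r$. Apply Lemma 2.

(b) Choose $\eta>0$ so that each element of $B_{2\eta}$ is $\exp(t_1L_1)\cdots\exp(t_nL_n)$ with $|t_i|\le1$. Round each $t_i$ toward zero to a multiple of $h$. This writes the element as $wu$, where $w$ is a word of length at most $n/h$ in the letters $\exp(\pm hL_i)$, and $|u|\le Ch\le\eta$.

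Write $g\in B_r$ as $g_1\cdots g_d$ with $g_j\in B_\eta$ and $d=\lceil r/\eta\rceil$. Starting from $u_0=I$, factor $u_{j-1}g_j=w_ju_j$ as above. Then $g=wu_d$ with $w=w_1\cdots w_d$, and for small $h$,
$$\|f(g)-f(w)\|=\|\pi(u_d)v-v\|\le\epsilon .$$
The shift by one letter is the layer $I\pm h\nabla_i^\pm$. So linear networks of depth $\lceil dn/h\rceil$ produce every combination of the finitely many variables $f(w)$. By convexity, their span is within $\epsilon$ of every target. $\square$

## 6 Conclusion and Discussions

For Gaussian data fields on a connected non-compact group, polynomial depth is possible for L-conv exactly when the group has polynomial growth. On the other groups, extra width, smooth pointwise nonlinearities and smoother data all leave the depth at least exponential. On symmetric spaces of non-compact type we determined the worst-case rate together with its leading constant.

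The obstruction comes from the commutation relations, which leave only polynomially many independent derivatives of each order. Finite differences need not satisfy these relations, and they reach the same kernels at linear depth. On a group of exponential growth, a depth budget can therefore favor generators that span no Lie algebra, even when the data are exactly symmetric.

Several questions remain open. We have not found the best $\beta$ or $s$ for every group. Our bounds for nonlinear networks use Gaussianity. Theorem 3(a) assumes linear networks and exact closure, so it does not cover approximately closed generators, or dense generators combined with nonlinearities.

# Supplementary Information

## A Extended derivations and proofs

### A.1 Proof of Lemma 4

**Reduction to a nilpotent group.** This step is a version of the nilshadow construction (Auslander & Green, 1966). Let $\mathfrak q$ be the radical of $\mathfrak g$, $\mathfrak u$ its nilradical and $\mathfrak k_0$ a Levi subalgebra. Type R forces $\mathfrak k_0$ to be compact. Let $\mathfrak q_0$ be the centralizer of $\mathfrak k_0$ in $\mathfrak q$, and let $\mathfrak h$ be a Cartan subalgebra of $\mathfrak q_0$. Then
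$$\mathfrak q=\mathfrak q_0+[\mathfrak k_0,\mathfrak q],\qquad\mathfrak q_0=\mathfrak h+[\mathfrak h,\mathfrak q_0],\qquad[\mathfrak g,\mathfrak q]\subset\mathfrak u .$$
So $\mathfrak g=\mathfrak u+\mathfrak h+\mathfrak k_0$. With simply connected factors, the group $G'=U\rtimes(H\times K_0)$ therefore maps onto $G$, and $K_0$ is compact. We regard $\pi$ as a representation of $G'$.

As $\mathfrak h$ is nilpotent, $\mathfrak u_{\mathbb C}$ splits into generalized weight spaces $\mathfrak u_\chi$ with $[\mathfrak u_\chi,\mathfrak u_{\chi'}]\subset\mathfrak u_{\chi+\chi'}$. The weights vanish on $[\mathfrak h,\mathfrak h]$, and they are imaginary by type R. For $X\in\mathfrak h$, let $\sigma(X)$ act on $\mathfrak u_\chi$ as the scalar $\chi(X)$. This is a real derivation of $\mathfrak u$ that commutes with the actions of $\mathfrak h$ and $\mathfrak k_0$.

Thus $X\mapsto\mathrm{ad}_X-\sigma(X)$ is an action of $\mathfrak h$ on $\mathfrak u$ by nilpotent derivations. Let $N=U\rtimes H$ be formed with this action. Its Lie algebra $\mathfrak n$ is solvable and is spanned by ad-nilpotent elements, so it is nilpotent by the theorems of Lie and Engel. Let $s$ be its class. If $\mathfrak g$ is nilpotent, then $\mathfrak n\cong\mathfrak g\oplus\mathfrak g$ has the class of $\mathfrak g$.

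The maps $e^{\sigma(X)}$ and the action of $K_0$, extended trivially to $H$, lie in a compact group $\mathcal A$ of automorphisms of $N$. As a manifold $G'=N\times K_0$, and its product has the form
$$(x,k)(y,k')=(x\cdot A_{x,k}(y),\,kk'),\qquad A_{x,k}\in\mathcal A.\tag{3}$$
Give $N$ a left-invariant and $\mathcal A$-invariant metric, and give $K_0$ an invariant metric. By (3), the product metric and the product Haar measure are left-invariant on $G'$.

Use exponential coordinates $x_j$ on $N$, in a basis adapted to the lower central series. Let $w_j\in\{1,\dots,s\}$ be the level of the $j$-th basis vector. An element at distance $O(r)$ from the identity, with $r\geq1$, has $|x_j|\le Cr^{w_j}$ (Guivarc'h, 1973). Paths in $G$ lift to $G'$ with lengths multiplied by at most a constant. So each $g\in B_r$ is the image of some
$$(\exp Y,\exp Z),\qquad|Y_j|\le Cr^{w_j},\quad|Z|\le C.\tag{4}$$

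**The filter on $N$.** For each $q>1$ there is a nonzero entire function with
$$|\psi_q(a+\zeta)|\le Ce^{-c|a|^q+C|\zeta|^q}\qquad(a\in\mathbb R,\ \zeta\in\mathbb C).$$
This is the nontriviality of the space $S^{1-1/q}_{1/q}$ (Gelfand & Shilov, 1968, Ch. IV). For $q=1$, let $\psi_1$ be the Fourier transform of a nonzero smooth function of compact support. Then $|\psi_1(a+\zeta)|\le C(1+a^2)^{-1}e^{C|\zeta|}$.

Replace each $\psi(z)$ by $\psi(z)\overline{\psi(\bar z)}$ and rescale. The bounds keep their form, and each $\psi_q$ becomes a probability density on $\mathbb R$, concentrated as near $0$ as we wish. Put
$$\varphi_0(x)=\prod_j\psi_{s/w_j}(x_j).$$

Let $z$ lie in the complexification $N_{\mathbb C}$, with $|z_j|\le R^{w_j}$ and $R\ge1$. For $x\in N$ write $(zx)_j=x_j+\zeta_j$. By the Baker–Campbell–Hausdorff formula, $\zeta_j$ is a sum of monomials of weighted degree at most $w_j$, each containing a coordinate of $z$. In particular, it involves no coordinate of $x$ of level $s$.

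Let $[x]=\max_{w_j<s}|x_j|^{1/w_j}$, or $0$ if $s=1$. Then
$$|\zeta_j|\le C\sum_{a=0}^{w_j-1}[x]^aR^{w_j-a},\qquad\text{so}\qquad|\zeta_j|^{s/w_j}\le\eta[x]^s+C_\eta R^s$$
for every $\eta>0$, by Young's inequality. The factors of $\varphi_0$ with $w_j<s$ supply the decay $e^{-c[x]^s}$. For small $\eta$ this absorbs all the terms $\eta[x]^s$, and we obtain
$$|\varphi_0(zx)|\le e^{CR^s}e^{-c[x]^s}\prod_{w_j=s}(1+x_j^2)^{-1}.$$
Hence $z\mapsto\varphi_0(z\,\cdot)$ is holomorphic with values in $L^1(N)$, with norm at most $e^{CR^s}$.

Automorphisms in $\mathcal A$ preserve Haar measure and the lower central series, so they change $R$ by at most a constant factor. The average $\varphi=\int_{\mathcal A}\varphi_0\circ A\,dA$ therefore has the same property, and it is $\mathcal A$-invariant.

**The smoothed field.** Let $\omega$ be a probability density on $K_0$ that is concentrated near the identity and whose translates span a finite-dimensional space. One example is a normalized high power of $d+\operatorname{Re}\operatorname{tr}k$, in a faithful unitary representation of dimension $d$. Put
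$$v'=\int\varphi(y)\,\omega(k')\,\pi(y,k')v\;dy\,dk'.$$
This vector is as close to $v$ as we wish. By (3) and the invariance of $\varphi$,
$$\pi(x,k)v'=\int\varphi(x^{-1}y)\,\omega(k^{-1}k')\,\pi(y,k')v\;dy\,dk'.\tag{5}$$
So $v'$ is a smooth vector. Its covariance tends to zero by dominated convergence. After normalization it defines a smoothing of $f$.

For $g$ as in (4), let $\gamma(t)$ be the image of $(\exp tY,\exp tZ)$. By (5), $\pi(\gamma(t))v'$ extends to an entire function. For $|t|\le2$ we may take $R=Cr$, which gives the bound $e^{Cr^s}$. $\square$

In Proposition 1, the group itself has the form (3), with $K_0=\mathcal A=SO(2)$. Since $v$ is fixed by $K_0$, we may take $\omega=1$ and still have $v'$ close to $v$. By (5), $v'$ is then fixed by $K_0$. The proof of Theorem 1(c) now gives the upper bound claimed there.

### A.2 Proof of Lemma 6

Estimates of this kind are known (Krötz et al., 2005, Lemma 2.1; Krötz & Opdam, 2008). We derive the uniform version that we need from three published facts.

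1. The spherical function $\phi_\lambda$ has Laplace eigenvalue $\langle\lambda,\lambda\rangle+|\rho|^2$. If it is bounded, then $|\operatorname{Im}\lambda|\le|\rho|$. Moreover (Helgason, 1984, Ch. IV),
$$\phi_\lambda(g^{-1}h)=\int_Ke^{(-i\lambda+\rho)(\mathsf a(kg))}e^{(i\lambda+\rho)(\mathsf a(kh))}dk .$$
2. The map $\mathsf a$ extends holomorphically to the complex crown of $G/K$. This is the set of points $g\exp(iY)K_{\mathbb C}$ with $g\in G$, $Y\in\mathfrak a$ and $\max_\alpha\alpha(Y)<\pi/2$. At such a point, $\operatorname{Im}\mathsf a$ lies in the convex hull of the Weyl orbit of $Y$ (Gindikin & Krötz, 2002; Krötz et al., 2005, §2.1).
3. If a characteristic function extends holomorphically to a strip about $\mathbb R$, then its defining integral converges in that strip and equals the extension (Lukacs, 1970, §7.1).

By fact 1, $\Gamma=\int\phi_\lambda\,d\mu(\lambda)$, where the probability measure $\mu$ is carried by $|\operatorname{Re}\lambda|\le\Lambda$, $|\operatorname{Im}\lambda|\le|\rho|$. By fact 2, $a_k(t)=\mathsf a(k\exp tH)$ is holomorphic on $|\operatorname{Im}t|<\pi/2$, and $|\operatorname{Im}a_k(x+iy)|\le|H||y|$.

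The gradient estimate for bounded harmonic functions gives $|a_k'(iy)|\le C/(\pi/2-|y|)$. Since $a_k(0)=0$, it follows that $|a_k(iy)|\le C\log\frac{\pi}{2\cos y}$. Therefore
$$\big|e^{(\pm i\lambda+\rho)(a_k(iy))}\big|\le e^{\Lambda|H||y|+2|\rho||a_k(iy)|}\le C(\cos y)^{-M}e^{\Lambda|H||y|},\tag{6}$$
with constants that depend only on $G$. The formula
$$\Gamma(\exp2tH)=\iint e^{(-i\lambda+\rho)(a_k(-t))}e^{(i\lambda+\rho)(a_k(t))}\,dk\,d\mu(\lambda)$$
extends its left side holomorphically to the strip. By fact 3, the value at $t=iy$ is $\int e^{-2y\xi}d\nu_H$. This is at most the square of the right side of (6). The spectral theorem now gives the extension of $\pi(\exp tH)v$ and its norm. $\square$

### A.3 Proof of Lemma 7

We first remove the growth at the boundary of the strip. We then apply the maximum principle on a slit domain, an idea taken from the theory of incomplete polynomials (Lorentz, 1977).

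**Removing the boundary growth.** The map $z=\tanh(t/2)$ sends the strip onto the unit disc, and $\cos y=(1-|z|^2)/|1-z^2|$. So $\Phi(z)=(1-z^2)^{-M}F(t)$ satisfies
$$\|\Phi(z)\|\le(1-|z|^2)^{-M}e^{\Omega|y|}.$$
Put $z_0=\tanh(\ell/2)$, and define $\varrho\in(z_0,1)$ by $1-\varrho^2=\delta(1-z_0^2)$. On the strip, let
$$\Psi(u)=(1-\varrho^2)^M\,\Phi(\varrho\tanh(u/2)).$$
Then $\|\Psi\|\le1$ on $\mathbb R$, $\|\Psi\|\le e^{\pi\Omega/2}$ everywhere, and $\Psi(u)=O(u^p)$ at $0$. Define $u_0>0$ by $\varrho\tanh(u_0/2)=z_0$. Then
$$\|F(\ell)\|=\delta^{-M}\|\Psi(u_0)\|,\qquad\sinh u_0=\frac{\varrho\sinh\ell}{1-\delta}.\tag{7}$$

**Choosing the slits.** Define $\tau,a>0$ by
$$\sinh\tau=\frac{\delta}{\cosh u_0},\qquad\tanh a=\tanh u_0\cosh\tau .$$
This is possible because $1-\tanh^2u_0\cosh^2\tau=(1-\delta^2\tanh^2u_0)/\cosh^2u_0>0$. By (7) and $\delta\le1/4$,
$$\sinh a=\frac{\sinh u_0\cosh\tau}{\sqrt{1-\delta^2\tanh^2u_0}}\le\sqrt{\frac{1+\delta^2}{1-\delta^2}}\;\frac{\sinh\ell}{1-\delta}\le(1+2\delta)\sinh\ell.\tag{8}$$
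Also $\cosh u_0\le\frac43\cosh\ell$ and $\tau\ge\frac23\sinh\tau$. Hence $\tau\ge\delta/(2\cosh\ell)$.

**The maximum principle.** The function $\tanh$ maps the strip conformally onto the plane with the real rays $|w|\ge1$ removed. So the equation
$$\tanh u(\zeta)=\frac{2\zeta}{1+\zeta^2}\tanh a$$
defines a holomorphic map from the unit disc into the strip, with $u(0)=0$ and $u(e^{-\tau})=u_0$.

Define $\phi_0\in(0,\pi/2)$ by $\cos\phi_0=\tanh a$, so that $\cot\phi_0=\sinh a$. Let $S$ be the pair of arcs $\{e^{i\phi}:\phi_0\le|\phi|\le\pi-\phi_0\}$. On the unit circle outside $S$, the boundary values of $u$ are real. The subharmonic function $\log\|\zeta^{-p}\Psi(u(\zeta))\|$ is bounded above. Its boundary limsup is at most $\pi\Omega/2$ on $S$, and at most $0$ elsewhere.

Seen from $e^{-\tau}$, the arc $|\phi|\le\psi$ has harmonic measure $\frac2\pi\arctan\big(\coth\frac\tau2\tan\frac\psi2\big)$. Subtracting the values at $\psi=\pi-\phi_0$ and $\psi=\phi_0$ shows that $S$ has harmonic measure
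$$\frac2\pi\arctan(\tanh\tau\,\sinh a)\le\frac2\pi\,\tau\sinh a .$$
By the maximum principle and (8),
$$\log\|\Psi(u_0)\|\le-\tau(p-\Omega\sinh a)\le-\frac{\delta\,(p-p_0)}{2\cosh\ell}.$$
Together with (7), this proves the lemma. $\square$
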